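# Sharp Risk Bounds for Coupled Training with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Some measurements are available when a model is trained but not when it is used. Coupled training exploits them by fitting two models together, one with the extra measurements and one without, and asking the two to agree on unlabeled data. Its known guarantee depends on an unobservable correlation between the errors of the two models, and requires both to be correctly specified. We remove both restrictions. We show that the deployed model pays for only a fraction of the complexity of the richer model, and that this fraction is an explicit function of the coupling strength and the sample sizes. A matching lower bound determines the worst-case risk up to universal constants at every coupling strength, and so locates the onset of negative transfer. We also give a label-free rule for choosing the coupling, and a bound that shows when the extra measurements reduce the risk.

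## 1. Introduction

A training set often records more about each example than will be known at prediction time. A patient file may contain laboratory results $W$ along with routine features $X$, while the outcome $Y$ has been confirmed for only a few patients. A model of $Y$ given $(X,W)$ can then help to train a predictor that uses only $X$. It can also pass its own errors to that predictor. This paper determines how large the second effect can be for the coupled training method of Shi, Hagrass and Klusowski (2026).

**Problem Formulation.** Write $Z=(X,W)$. The data are $n$ labeled pairs $(Z_i,Y_i)$, $i\le n$, and $m\ge n$ unlabeled points $Z_j$, $n<j\le N=n+m$, drawn independently from one population. Let
$$\mu(X)=\mathbb E[Y\mid X],\qquad \eta(Z)=\mathbb E[Y\mid Z].$$
The deployment class $\mathcal F$ consists of functions of $X$, and the rich-view class $\mathcal G$ of functions of $Z$. Both are convex. Let $f_0$ minimize the squared risk over $\mathcal F$. We study the excess risk
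$$\mathcal E(f)=\mathbb E(Y-f(X))^2-\mathbb E(Y-f_0(X))^2,$$
which equals the squared $L^2$ distance $\|f-\mu\|^2$ when $\mu\in\mathcal F$.

**Coupled Training.** For $\lambda>0$, the method minimizes
$$J(f,g)=\sum_{i\le n}(Y_i-f(X_i))^2+\sum_{j>n}(g(Z_j)-f(X_j))^2+\lambda\sum_{i\le n}(Y_i-g(Z_i))^2$$
over $\mathcal F\times\mathcal G$. For nested classes it moves from labeled-only least squares ($\lambda\to0$) to Two-Stage pseudo-labeling ($\lambda\to\infty$). Set
$$t=\frac{n\lambda}{m+n\lambda},\qquad g_t=(1-t)f_0+t\eta .$$
Call the problem *realizable* if $\mu\in\mathcal F\cap\mathcal G$ and $\eta\in\mathcal G$. Shi et al. (2026) show that the population minimizer is then $(\mu,g_t)$. If $Y$ and both classes are also bounded by $B\ge1$, their main result (Theorem 2.7) states that
$$\mathbb E\|\hat f-\mu\|^2\le\frac1{\gamma(\rho_\star)}\left(\frac{CB^2(1+\lambda)\,\mathfrak E_{\mathcal F\times\mathcal G}}{N}+2\,\mathbb E\hat\Delta\right),\qquad \gamma(\rho)=1-\frac{m^2\rho^2}{N(m+n\lambda)}.\tag{1}$$
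Here $\mathfrak E_{\mathcal F\times\mathcal G}$ is one plus the empirical $L^1$ entropy at radius $\epsilon_N=1/(1280B(1+\lambda)N)$, and $\hat\Delta=[J(\hat f,\hat g)-J(\mu,g_t)]/N$. The number $\rho_\star\in[0,1]$ is the absolute uncentered correlation of $\hat f-\mu$ and $\hat g-g_t$, taken over the data and a test point.

Since $\rho_\star$ depends on the errors being bounded, only $\rho_\star\le1$ is known in advance. At $\rho_\star=1$, the complexity term of (1) is at least of order $B^2\mathfrak E_{\mathcal F\times\mathcal G}/n$ for every $\lambda$. It then offers no more protection against a large rich-view class than the usual Two-Stage bound.

**Our Contributions.**

- **A bound without the correlation.** For realizable problems, every minimizer of $J$ satisfies
$$\mathbb E\|\hat f-\mu\|^2\le CB^2\,\frac{\mathfrak E_{\mathcal F}+t\,\mathfrak E_{\mathcal G}}{n},\tag{2}$$
where $\mathfrak E_{\mathcal F}$ and $\mathfrak E_{\mathcal G}$ are the entropies of the separate classes. This follows from an oracle inequality that needs no realizability, covers nonparametric classes, and lets $\lambda$ depend on the features (Theorem 2.3).
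- **A matching lower bound.** Over realizable problems with $B=1$ and class dimensions $d\le D\le N$, the worst-case risk is of exact order $\min\{1,(d+tD)/n\}$ for every $\lambda$. Our misspecification term is also sharp (Theorem 2.9).
- **Positive transfer.** For sub-Gaussian features, the variance explained by $W$ enters the labeled-sample term only with the factor $(1-t)^2$ (Theorem 3.1).

### 1.1 Localizing the Disagreement

Write the error of $\hat g$ as the error of $\hat f$ plus a remainder $w$. The labels reward $w$ with weight $n\lambda$, while the unlabeled points penalize it with weight $m$. For $t$ bounded away from one, this confines $w$ to about $t$ times its unpenalized size.

The penalty controls $w$ only on the sample. Passing to the population norm of $w$, as the proof of (1) does, charges the full complexity of $\mathcal G$. We instead condition on the pooled features and use the fact that the labeled points form a random subset of them. Only the error of $\hat f$ is transferred to the population.

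### 1.2 Related Work

**Learning Using Privileged Information.** Training-only features were introduced by Vapnik and Vashist (2009). The objective $J$, the interpolant $g_t$ and the bound (1) are due to Shi et al. (2026), who leave misspecification and a practical substitute for $\rho_\star$ open. We know of no later improvement of (1).

**Semi-Supervised Learning.** Xia and Wainwright (2024) bound the Two-Stage risk by a full-sample rate plus an error of the pseudo-responses. Su, Zhou and Huang (2026) obtain minimax rates, up to logarithms, for a weighted two-step method over Hölder classes. Chen, Yan and Zhang (2026) give efficiency bounds in fixed-dimensional Gaussian linear models. Doubly robust methods remove the bias of the pseudo-responses by changing the loss (Robins et al., 1994; Zhu et al., 2023). These results concern other estimators. We leave $J$ unchanged.

**Multi-View Learning.** That an agreement penalty reduces complexity is an idea from co-regularization. Rosenberg and Bartlett (2007) and Sindhwani and Rosenberg (2008) quantify it through global and local Rademacher complexities of the average of two kernel predictors. We treat arbitrary convex classes and bound the risk of one view alone.

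**Localized Complexities.** Our complexity measure adapts the offset complexity of Liang, Rakhlin and Sridharan (2015). Conditioning on the pooled sample comes from transductive learning (El-Yaniv and Pechyony, 2009; Tolstikhin et al., 2014; Yang, 2026). The averaging argument in Lemma 2.1(ii) is in the spirit of Maurey's empirical method.

### 1.3 Notation

We write $P_n,P_m,P_N,P$ for averages over the labeled points, the unlabeled points, all points and the population. The corresponding $L^2$ norms are $\|\cdot\|_n,\|\cdot\|_m,\|\cdot\|_N,\|\cdot\|$. Let $\mathcal S$ be the $\sigma$-field generated by the unordered multiset $\{Z_1,\dots,Z_N\}$, and let $\mathbb E_{\mathcal S}$ denote conditional expectation given $\mathcal S$. The $\omega_k$ are independent random signs.

For a class $\mathcal H$, put $\mathcal H^\circ=\mathcal H-\mathcal H$ and $\dim\mathcal H=\dim\operatorname{span}\mathcal H^\circ$. Let $\mathcal N(\epsilon,\mathcal H)$ be its largest empirical $L^1$ covering number on $N$ points, and let $\mathfrak E_{\mathcal H}=1+\log\mathcal N(B/N,\mathcal H)$. Since $B/N\ge\epsilon_N$, both $\mathfrak E_{\mathcal F}$ and $\mathfrak E_{\mathcal G}$ are at most $\mathfrak E_{\mathcal F\times\mathcal G}$.

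The constants $c,C>0$ are universal and may change between lines. We assume that the minimizers we name exist, and that suprema and selections are measurable.

## 2. Risk Bounds

**Pooled Offset Complexity.** For a bounded convex class $\mathcal H$ and a scale $\beta>0$, define
$$\mathfrak d(\mathcal H,\beta)=\mathbb E_{\mathcal S}\sup_{h\in\mathcal H^\circ}\Big\{\frac2\beta\sum_{i\le n}\omega_ih(Z_i)-\frac n{\beta^2}\|h\|_N^2\Big\}.$$
This is an effective dimension, and it is nonincreasing in $\beta$. It uses no labels: it averages the value of a concave program over random signs and random $n$-subsets of the observed features.

We also use the ordinary offset complexity of $N$ labeled points,
$$\mathfrak R_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H^\circ}P_N(2B\omega h-h^2)\le \frac{B^2}{n}\,\mathbb E\,\mathfrak d(\mathcal H,B).\tag{3}$$
The inequality is Jensen's, because $P_N\,\omega h$ is an average over $n$-subsets.

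**Lemma 2.1 (Complexity Estimates).**

(i) $\mathfrak d(\mathcal H,\beta)\le\min\{\dim\mathcal H,N\}$.

(ii) For every $\epsilon>0$,
$$\mathfrak d(\mathcal H,\beta)\le8\log\mathcal N(\epsilon,\mathcal H)+\frac{16N\epsilon}{\beta},\qquad \mathfrak R_N(\mathcal H)\le\frac{4B^2\log\mathcal N(\epsilon,\mathcal H)}N+8B\epsilon .$$

(iii) Suppose $\mathcal H$ lies in a ball of radius $R$ of a reproducing kernel Hilbert space whose kernel is bounded and has eigenvalues $O(l^{-2\alpha})$, $\alpha>1/2$. Then $\mathbb E\,\mathfrak d(\mathcal H,\beta)=O\big((nR^2/\beta^2)^{1/(2\alpha+1)}\big)$ for deterministic $\beta$.

### 2.1 Main Risk Bound

**Assumption 2.2.** The classes $\mathcal F$ and $\mathcal G$ are convex, and $Y$ and all their members are bounded in absolute value by $B\ge1$.

Define the approximation and optimization errors
$$\hat A_t=\inf_{g\in\mathcal G}\|g-g_t\|_N,\qquad \hat\delta=\frac1N\Big(J(\hat f,\hat g)-\inf_{\mathcal F\times\mathcal G}J\Big).$$

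**Theorem 2.3 (Risk Bound).** Suppose Assumption 2.2 holds, and let $\lambda>0$ be deterministic or $\mathcal S$-measurable. Every estimator $(\hat f,\hat g)\in\mathcal F\times\mathcal G$ satisfies
$$\mathbb E\,\mathcal E(\hat f)\le C\,\mathbb E\left[\frac{B^2}{n}\Big(\mathfrak d(\mathcal F,B)+t\,\mathfrak d(\mathcal G-\mathcal F,tB)\Big)+\frac{m+n\lambda}{n(1+\lambda)}\hat A_t^2+\frac{N}{n+tm}\hat\delta\right].\tag{4}$$
If $t>15/16$, it also satisfies
$$\mathbb E\,\mathcal E(\hat f)\le C\,\mathfrak R_N(\mathcal F)+C\,\mathbb E\Big[\frac{B^2}{n}\mathfrak d(\mathcal G,B)+\hat A_t^2+\hat\delta\Big].\tag{5}$$

Bound (5) charges $\mathcal F$ only at the full sample size, as the known Two-Stage guarantees do.

**Remark 2.4 (Misspecification).** The approximation error of $\mathcal F$ has leading constant one, since $\|\hat f-\mu\|^2=\|f_0-\mu\|^2+\mathcal E(\hat f)$. For deterministic $\lambda$ we have $\mathbb E\hat A_t^2\le\operatorname{dist}^2(g_t,\mathcal G)$, with distance in $L^2(P)$. So $\mathcal G$ has to approximate only $g_t$. If $f_0\in\mathcal G$, convexity gives $\operatorname{dist}(g_t,\mathcal G)\le t\operatorname{dist}(\eta,\mathcal G)$. The approximation term in (4) then has expectation at most $\frac{\lambda t}{1+\lambda}\operatorname{dist}^2(\eta,\mathcal G)$.

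**Corollary 2.5 (Entropy Bounds).** Suppose Assumption 2.2 holds, the problem is realizable and $\lambda$ is deterministic. Then every minimizer of $J$ satisfies (2). Moreover, with entropies taken at radius $\epsilon_N$, every estimator satisfies
$$\mathbb E\|\hat f-\mu\|^2\le\frac C{\gamma(\rho_\star)}\left(B^2\,\frac{(1+\lambda)\mathfrak E_{\mathcal F}+(1+\lambda t)\mathfrak E_{\mathcal G}}N+(\mathbb E\hat\Delta)_+\right).\tag{6}$$

**Remark 2.6 (Comparison with the Correlation Bound).** The coefficient of $\mathfrak E_{\mathcal G}$ in (2) is $t/n\le\min\{2\lambda/N,1/n\}$. Up to a constant, this is no larger than its coefficient in (1) in the most favorable case $\rho_\star=0$. It also vanishes as $\lambda\to0$ and stays bounded as $\lambda\to\infty$, and the coefficient in (1) does neither. No estimator can avoid the labeled-sample term for $\mathcal F$ in general (Appendix A.5, Step 1). For particular problems in which $\rho_\star$ is small, (6) keeps that advantage and still reduces the weight of $\mathfrak E_{\mathcal G}$.

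**Remark 2.7 (Nonparametric Rates).** Consider a realizable problem in which $\mathcal F\subset\mathcal G$ lie in fixed kernel balls with exponents $\alpha>\alpha'>1/2$. By Lemma 2.1(iii), a minimizer has risk
$$O\Big(n^{-\frac{2\alpha}{2\alpha+1}}+t^{\frac{2\alpha'-1}{2\alpha'+1}}\,n^{-\frac{2\alpha'}{2\alpha'+1}}\Big).$$
A Sobolev ball with $\alpha'<1$ contains all signed sums of $N$ disjoint bumps with height of order $N^{-\alpha'}$. Its entropy in (1) is therefore at least of order $N$, and that complexity term does not tend to zero for any $\rho_\star$.

**Corollary 2.8 (Label-Free Tuning).** Suppose Assumption 2.2 holds and $\mathcal F\subset\mathcal G$. Choose any $\mathcal S$-measurable $\lambda$ with
$$t\,\mathfrak d(\mathcal G-\mathcal F,tB)+\frac{n\lambda t}{1+\lambda}\le1+\mathfrak d(\mathcal F,B).$$
Then every minimizer satisfies $\mathbb E\,\mathcal E(\hat f)\le CB^2(1+\mathbb E\,\mathfrak d(\mathcal F,B))/n$. If $\eta\in\mathcal G$, the second term on the left may be omitted.

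The left side is nondecreasing in $\lambda$ and tends to zero with it. The admissible values thus form a nonempty interval determined by the features. On this interval the guarantee does not involve $\mathcal G$.

### 2.2 Matching Lower Bound

Fix any rule for selecting a minimizer of $J$. Let $\mathcal R_\lambda(d,D,A)$ be the supremum of $\mathbb E\,\mathcal E(\hat f)$ over all distributions and classes that satisfy Assumption 2.2 with $B=1$ and
$$\dim\mathcal F\le d,\qquad\dim\mathcal G\le D,\qquad\operatorname{dist}(g_t,\mathcal G)\le A.$$

**Theorem 2.9 (Worst-Case Risk).** For all $m\ge n\ge1$, $\lambda>0$, $1\le d\le D\le N$ and $0\le A\le1$,
$$\mathcal R_\lambda(d,D,A)\asymp\min\left\{1,\ \frac{d+tD}n+\frac{m+n\lambda}{n(1+\lambda)}A^2\right\},$$
with universal constants. For $A=0$, realizable problems with $\mathcal F\subset\mathcal G$ attain the lower bound. If $\min\{n,tD\}\ge2000$, there is such a problem on which labeled-only least squares has risk at most $10^{-3n}$, while coupled training has risk at least $c\min\{1,tD/n\}$.

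**Remark 2.10 (Negative Transfer Threshold).** Suppose $A=0$ and $d=o(n)$. Coupled training keeps the supervised rate $d/n$ in the worst case if and only if $t=O(d/D)$. When $d=o(D)$, this condition reads $\lambda=O(md/(nD))$.

## 3. High-Dimensional Extension

The preceding bounds measure noise by $B$, so they do not show the variance reduction that $W$ can provide. A condition on the features makes it visible. Boundedness is not assumed in this section.

Let $\mathcal U=\operatorname{span}\mathcal F^\circ$ have dimension $d$, and let $\mathcal V=\mathcal U+\operatorname{span}\mathcal G^\circ$ have dimension $D$. Put $\tau=\|\eta-\mu\|$, and write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Theorem 3.1 (Variance-Sensitive Bound).** Consider a realizable problem with convex classes and deterministic $\lambda$. Suppose $\operatorname{Var}(Y\mid Z)\le\sigma^2$ and $\|h(Z)\|_{\psi_2}\le K\|h\|$ for all $h\in\mathcal V$. There is a constant $C_K$, depending only on $K$, with the following property. If $n\ge C_K(d+tD)$ and $m\ge C_KD$, there is an event $\Omega$ of probability at least $1-4e^{-n/C_K}$ such that every minimizer satisfies
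$$\mathbb E\big[\|\hat f-\mu\|^2\mathbf 1_\Omega\big]\le C_K\left(\big(\sigma^2+(1-t)^2\tau^2\big)\frac{d+tD}n+\frac{\tau^2d}N\right).$$

Increasing $t$ lowers the effective noise and raises the effective dimension. For small $t$, the theorem allows $D\gg n$. For $D\asymp d$ and $(1-t)^2\le n/N$, it gives $\sigma^2d/n+\tau^2d/N$ in place of the supervised order $(\sigma^2+\tau^2)d/n$. This is the order known for the Two-Stage method (Xia and Wainwright, 2024, Section 2.4.1), now obtained at finite $\lambda$.

## 4. Conclusion

The number $t=n\lambda/(m+n\lambda)$ was known to be the weight that the population rich-view model places on $\eta$. We have shown that it is also the share of the rich-view complexity that reaches the deployment model, and that in the worst case this share cannot be reduced.

**Limitations.** The results concern square loss and convex classes, and we report no experiments. The lower bound describes coupled training in the worst case. It does not say that the method is optimal among all procedures, and particular classes may behave better. Corollary 2.8 prevents a loss in rate, but not a loss in the constant. We have not proved lower bounds matching Remark 2.7 or Theorem 3.1 at every $\lambda$.

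## Appendix A. Proofs

Put $M=m+n\lambda$. We repeatedly use
$$n\lambda=tM,\qquad m=(1-t)M,\qquad n\lambda(1-t)=tm,\qquad t\le\lambda,\qquad n+tm\le n(1+\lambda)\le M,$$
and the identity $m(P_m-P_N)=n(P_N-P_n)$. We attach unobserved responses to the unlabeled points. The $N$ pairs $(Z_k,Y_k)$ are then i.i.d., and hence exchangeable given $\mathcal S$.

We use the contraction inequality in the form of Meir and Zhang (2003). If the maps $\phi_k$ are $L$-Lipschitz and $\Psi$ does not depend on the signs, then
$$\mathbb E_\omega\sup_h\Big\{\sum_k\omega_k\phi_k(h_k)-\Psi(h)\Big\}\le\mathbb E_\omega\sup_h\Big\{L\sum_k\omega_kh_k-\Psi(h)\Big\}.$$
A map that is Lipschitz on the relevant interval is extended to $\mathbb R$ with the same constant. Finally, for $a,b\ge0$,
$$\inf_{0<\theta\le1}\big(\theta a^2+b^2/\theta\big)\le2ab+2b^2.\tag{7}$$

### A.1 Proof of Lemma 2.1

(i) Let $(e_l)$ be an orthonormal basis of $\operatorname{span}\mathcal H^\circ$ in $L^2(P_N)$. The supremum over the span is $n^{-1}\sum_l(\sum_{i\le n}\omega_ie_l(Z_i))^2$. Its conditional mean is $\sum_l\mathbb E_{\mathcal S}P_ne_l^2$, which is the number of basis elements.

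(ii) Fix the ordered features. Let $\mathcal K\subset\mathbb R^N$ be the closure of $\{(h(Z_k)/\beta)_{k\le N}:h\in\mathcal H^\circ\}$. It is compact, convex and symmetric. Set
$$V=\mathbb E_\omega\sup_{x\in\mathcal K}\{2\langle\omega,x\rangle-|x|^2\}.$$

Take $\ell=\lfloor N/n\rfloor$ disjoint blocks $I_1,\dots,I_\ell$ of $n$ indices each. Let $x^{(l)}$ be the unique maximizer over $\mathcal K$ of
$$2\sum_{i\in I_l}\omega_ix_i-\frac nN|x|^2,$$
and let $V_l$ be the expected maximum. Each $x^{(l)}$ is an odd function of the signs in its own block. These vectors are therefore independent and centered. By convexity, $\bar x=\frac nN\sum_lx^{(l)}$ belongs to $\mathcal K$. All cross terms have mean zero, so
$$V\ge\mathbb E_\omega\big[2\langle\omega,\bar x\rangle-|\bar x|^2\big]=\frac nN\sum_lV_l .$$
Exchangeability gives $\mathbb E_{\mathcal S}V_l=\mathfrak d(\mathcal H,\beta)$, and $n\ell/N\ge1/2$. Hence $\mathfrak d(\mathcal H,\beta)\le2\,\mathbb E_{\mathcal S}V$.

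Clipping $x_k$ to $[-1,1]$ cannot decrease $2\omega_kx_k-x_k^2$, and makes it a $4$-Lipschitz function of $x_k$. The class $\mathcal H^\circ$ has a $2\epsilon$-cover of size $\mathcal N(\epsilon,\mathcal H)^2$. Each fixed vector satisfies $\mathbb E\exp(\langle\omega,x\rangle-|x|^2/2)\le1$. Jensen's inequality, applied to the maximum over the clipped cover, gives
$$V\le4\log\mathcal N(\epsilon,\mathcal H)+8N\epsilon/\beta .$$
Both claims follow, since $\mathfrak R_N(\mathcal H)=B^2\,\mathbb EV/N$ when $\beta=B$.

(iii) Let $T_N$ be the pooled covariance operator in the kernel space, and let $T=\mathbb ET_N$. For $\nu>0$, add the nonnegative term $n\nu\beta^{-2}(4R^2-\|h\|_{\rm RKHS}^2)$ inside the supremum, and maximize over the whole space. This gives
$$\mathfrak d(\mathcal H,\beta)\le4nR^2\nu/\beta^2+\operatorname{tr}\big[T_N(T_N+\nu)^{-1}\big].$$
The trace is concave in $T_N$, so its mean is at most $\operatorname{tr}[T(T+\nu)^{-1}]=O(\nu^{-1/(2\alpha)})$. Take $\nu=(\beta^2/(nR^2))^{2\alpha/(2\alpha+1)}$. ∎

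### A.2 Two Comparison Lemmas

For a data-dependent $\hat h\in\mathcal H^\circ$, define
$$[\hat h]=\big(\mathbb E_{\mathcal S}\|\hat h\|_N^2\big)^{1/2},\qquad\Lambda(\hat h;\mathcal H,\beta)=[\hat h]\sqrt{\frac{\mathfrak d(\mathcal H,\beta)}n}+\frac{\beta\,\mathfrak d(\mathcal H,\beta)}n .$$

**Lemma A.1 (Labeled to Pooled).** For $l=1,2$, let $\mathcal H_l$ be bounded and convex, let $\hat h_l\in\mathcal H_l^\circ$ depend on the data, and put $\Lambda_l=\Lambda(\hat h_l;\mathcal H_l,\beta_l)$. Let $\phi(z,y,\cdot)$ be $L$-Lipschitz. The scales $\beta_l$, the map $\phi$ and $L$ may be $\mathcal S$-measurable. Then
$$\big|\mathbb E_{\mathcal S}(P_N-P_n)\phi(\hat h_1+\hat h_2)\big|\le2L(\Lambda_1+\Lambda_2),\qquad\big|\mathbb E_{\mathcal S}P_N(Y-\eta)\hat h_1\big|\le2B\Lambda_1 .$$

*Proof.* Fix $\mathcal S$-measurable $\theta_l\in(0,1]$. Put $\Psi_l=\theta_l\|h_l\|_N^2/\beta_l$ and $\Psi=\Psi_1+\Psi_2$. Since $\theta_lh_l\in\mathcal H_l^\circ$,
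$$\mathbb E_{\mathcal S}\sup_{h_l}\{2P_n\omega h_l-\Psi_l\}\le\frac{\beta_l\,\mathfrak d(\mathcal H_l,\beta_l)}{n\theta_l}.\tag{8}$$
Write $\phi_k=\phi(Z_k,Y_k,(h_1+h_2)(Z_k))$. We have $P_N-P_n=\frac mN(P_m-P_n)$, and $P_m$ is an average over $n$-subsets of the unlabeled points. The offset $\Psi$ is invariant under permutations of the sample. Therefore
$$\begin{aligned}
\mathbb E_{\mathcal S}\sup\{(P_N-P_n)\phi-L\Psi\}
&\le\mathbb E_{\mathcal S}\sup\Big\{\frac m{Nn}\sum_{i\le n}(\phi_{n+i}-\phi_i)-L\Psi\Big\}\\
&\le\mathbb E_{\mathcal S}\sup\Big\{\frac{2m}NP_n\omega\phi-L\Psi\Big\}\\
&\le L\,\mathbb E_{\mathcal S}\sup\{2P_n\omega(h_1+h_2)-\Psi\}.
\end{aligned}$$
The first line is Jensen's inequality. The second swaps $i$ and $n+i$ at random and splits the supremum in two. The third is contraction. Now apply (8), evaluate at $(\hat h_1,\hat h_2)$, and optimize each $\theta_l$ by (7). The same argument applies to $-\phi$.

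For the second claim, let $Y_k'$ be conditionally independent copies of $Y_k$ given the features. Symmetrization, contraction and averaging over $n$-subsets give
$$\begin{aligned}
\mathbb E_{\mathcal S}\sup\{P_N(Y-\eta)h_1-B\Psi_1\}&\le\mathbb E_{\mathcal S}\sup\{P_N\omega(Y-Y')h_1-B\Psi_1\}\\
&\le B\,\mathbb E_{\mathcal S}\sup\{2P_n\omega h_1-\Psi_1\}.
\end{aligned}$$
Conclude by (8), (7) and the symmetry of $\mathcal H_1^\circ$. ∎

The next lemma is the offset symmetrization argument of Liang et al. (2015).

**Lemma A.2 (Pooled to Population).** Let $\mathcal H$ be convex and bounded by $2B$. Let $b_1,\dots,b_N$ be fixed functions of $(z,y)$ bounded by $2B$, and set
$$T(h)=\frac1N\sum_k\{b_k(Z_k,Y_k)h(Z_k)-Pb_kh\}.$$
Then the nonnegative variables
$$\Xi_0=\sup_{h\in\mathcal H^\circ}\{\|h\|^2-3\|h\|_N^2\},\qquad\Xi_T=\sup_{h\in\mathcal H^\circ}\{T(h)-4\|h\|_N^2\}$$
have expectations at most $C\,\mathfrak R_N(\mathcal H)$.

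*Proof.* Let $\phi_k(h)=\phi_k(Z_k,Y_k,h(Z_k))$ be $L$-Lipschitz in its last argument, with $L\ge2B$. A ghost sample and contraction give
$$\mathbb E\sup_h\Big\{\frac1N\sum_k\big(\phi_k(h)-\mathbb E\phi_k(h)\big)-\|h\|^2-\|h\|_N^2\Big\}\le2\,\mathbb E\sup_hP_N(L\omega h-h^2)\le2\Big(\frac L{2B}\Big)^2\mathfrak R_N(\mathcal H).$$
The last step substitutes $(2B/L)h\in\mathcal H^\circ$. The choice $\phi_k(h)=-2h(Z_k)^2$ bounds $\mathbb E\Xi_0$. The choice $\phi_k(h)=b_kh(Z_k)$, together with $\|h\|^2\le3\|h\|_N^2+\Xi_0$, bounds $\mathbb E\Xi_T$. ∎

### A.3 Proof of Theorem 2.3

We work conditionally on $\mathcal S$. Fix any $\mathcal S$-measurable $g_0\in\mathcal G$, and define
$$u=\hat f-f_0,\qquad v=\hat g-g_0,\qquad w=v-u,\qquad e=g_t-g_0,\qquad a=\|e\|_N,$$
$$\chi=Y-\eta,\qquad\psi=\eta-f_0,\qquad\xi=Y-f_0=\chi+\psi,\qquad\zeta=Y-g_0=\chi+(1-t)\psi+e .$$
Then $u\in\mathcal F^\circ$, $v\in\mathcal G^\circ$, $w\in(\mathcal G-\mathcal F)^\circ$ and $g_0-f_0=t\psi-e$. Since $f_0$ minimizes the risk over a convex class, $P\xi u=P\psi u\le0$. Put $p=-\mathbb E_{\mathcal S}P\xi u\ge0$ and $\delta=\mathbb E_{\mathcal S}\hat\delta$.

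**Step 1. Reduction to the pooled norm.** Apply Lemma A.2 to $\mathcal F$ with three choices of $b_k$, namely $\xi$, $\xi\mathbf 1_{k\le n}$ and $\psi\mathbf 1_{k>n}$. Let $r_0^2$ be the conditional mean of the sum of $\Xi_0$ and the three variables $\Xi_T$. Then $\mathbb Er_0^2\le C\mathfrak R_N(\mathcal F)$.

Evaluating each supremum at $\theta u$ gives $T(u)\le4\theta\|u\|_N^2+\Xi_T/\theta$ for $0<\theta\le1$. Also $\mathcal E(\hat f)=\|u\|^2-2P\xi u$. By (7),
$$\mathbb E_{\mathcal S}T(u)\le C(r_0[u]+r_0^2),\qquad\mathbb E_{\mathcal S}\,\mathcal E(\hat f)\le3[u]^2+2p+r_0^2.\tag{9}$$
It remains to bound $[u]^2+p$.

**Step 2. The case $t\le15/16$.** Here $M\le16m$. Set $\kappa=\min\{\lambda,1\}/2$, $[w]_m^2=\mathbb E_{\mathcal S}\|w\|_m^2$, and
$$r^2=r_0^2+\frac{B^2\mathfrak d(\mathcal F,B)}n,\qquad q^2=\frac{B^2\mathfrak d(\mathcal G-\mathcal F,tB)}n .$$
Then $B\Lambda(u;\mathcal F,B)\le r[u]+r^2$ and $B\Lambda(w;\mathcal G-\mathcal F,tB)=q[w]+tq^2$.

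Expanding $\Delta=J(\hat f,\hat g)-J(f_0,g_0)$ gives
$$\Delta=nP_n(u^2-2\xi u)+n\lambda P_n(v^2-2\zeta v)+mP_m(\kappa w^2+2t\psi w)+mP_m\big((1-\kappa)w^2-2ew\big).$$
Replace $P_n$ and $P_m$ by $P_N$ in the first three terms. The first integrand is $8B$-Lipschitz in $u$, and the second is $8B$-Lipschitz in $v=u+w$. The third is $12B\lambda$-Lipschitz in $w$, because $\kappa,t\le\lambda$. By Lemma A.1 and $m(P_m-P_N)=n(P_N-P_n)$, the replacement changes $\mathbb E_{\mathcal S}\Delta$ by at most $CH$, where
$$H=n(1+\lambda)(r[u]+r^2)+n\lambda(q[w]+tq^2).$$
The linear part of the three replaced terms is $-2P_N$ applied to
$$n\xi u+n\lambda\zeta v-tm\psi w=(n+tm)\xi u+n\lambda\chi(w+tu)+n\lambda e(u+w).$$
We bound its pieces in turn.

- By (9), $\mathbb E_{\mathcal S}P_N\xi u\le-p+C(r[u]+r^2)$.
- By Lemma A.1, $n\lambda\,\mathbb E_{\mathcal S}P_N\chi(w+tu)\le CH$.
- Since $\mathbb E_{\mathcal S}\|e\|_m^2=a^2$, Cauchy–Schwarz gives $\mathbb E_{\mathcal S}P_Neu\le a[u]$ and $\mathbb E_{\mathcal S}P_mew\le a[w]_m$.
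- Since $P_New=P_mew+\frac nm(P_n-P_N)ew$, Lemma A.1 gives $n\lambda\,\mathbb E_{\mathcal S}P_New\le n\lambda a[w]_m+CH$.

Collecting terms,
$$n[u]^2+n\lambda[v]^2+\kappa m[w]^2+\frac m2[w]_m^2+2(n+tm)p\le\mathbb E_{\mathcal S}\Delta+CH+2Ma[w]_m+2n\lambda a[u].\tag{10}$$
The first three terms are at least $c\{n(1+\lambda)[u]^2+\kappa m[w]^2\}$. This is immediate for $\lambda\le1$. For $\lambda>1$, use $[u]^2\le2[v]^2+2[w]^2$, $\kappa=1/2$ and $n\lambda\le16m$. Also $n+tm\ge n(1+\lambda)/16$.

Young's inequality now absorbs the terms on the right of (10) that are linear in $[u]$, $[w]$ and $[w]_m$. The remainders are constant multiples of
$$n(1+\lambda)r^2,\qquad\frac{n^2\lambda^2q^2}{\kappa m}\le32\,n(1+\lambda)tq^2,\qquad\frac{M^2a^2}m\le16Ma^2,\qquad n\lambda a^2\le Ma^2 .$$
The second estimate uses $n\lambda/m\le16t$ and $\lambda/\kappa\le2(1+\lambda)$. Hence
$$c\big\{n(1+\lambda)([u]^2+p)+\kappa m[w]^2\big\}\le\mathbb E_{\mathcal S}\Delta+C\big\{n(1+\lambda)(r^2+tq^2)+Ma^2\big\}.\tag{11}$$
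Since $\Delta\le N\hat\delta$, (9) and (11) give
$$\mathbb E_{\mathcal S}\,\mathcal E(\hat f)\le C\Big(r^2+tq^2+\frac{Ma^2}{n(1+\lambda)}+\frac{N\delta}{n+tm}\Big).\tag{12}$$

**Step 3. The case $t>15/16$.** Here we compare one block at a time. First,
$$N\hat\delta\ge J(\hat f,\hat g)-J(f_0,\hat g)=N\|u\|_N^2-2nP_n\xi u-2tmP_m\psi u-2mP_m(v-e)u .$$
Use (9), the bound $m|P_mhh'|\le N\|h\|_N\|h'\|_N$, and $2(n+tm)\ge N$. This gives
$$[u]^2+p\le\delta+2[u][v]+2a[u]+C(r_0[u]+r_0^2).\tag{13}$$
Second,
$$N\hat\delta\ge J(\hat f,\hat g)-J(\hat f,g_0)=n\lambda P_n(v^2-2\zeta v)+mP_m\big(v^2+2(t\psi-e)v\big)-2mP_muv .$$
With $P_N$ in place of $P_n$ and $P_m$, the first two terms equal
$$M\|v\|_N^2-2n\lambda P_N\chi v-2MP_Nev.$$
Put $q_0^2=B^2\mathfrak d(\mathcal G,B)/n$. By Lemma A.1, the replacement and the term in $\chi$ each cost at most $CM(q_0[v]+q_0^2)$. Divide by $M$ and use $N/M\le2(1-t)<1/8$ to get
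$$[v]^2\le\delta+\tfrac14[u][v]+2a[v]+C(q_0[v]+q_0^2).\tag{14}$$
Add eight times (14) to (13), and use $4[u][v]\le\frac23[u]^2+6[v]^2$. Young's inequality and (9) yield
$$\mathbb E_{\mathcal S}\,\mathcal E(\hat f)\le C(r_0^2+q_0^2+a^2+\delta).\tag{15}$$

**Step 4. Final bound.** We have $\mathcal G^\circ\subset(\mathcal G-\mathcal F)^\circ$, and $\mathfrak d$ is nonincreasing in its scale. Thus $q_0^2\le q^2\le\frac{16}{15}tq^2$ when $t>15/16$, so (15) implies (12) in that case too. Let $a\downarrow\hat A_t$, take expectations and use (3). Then (12) gives (4), and (15) gives (5). ∎

### A.4 Proofs of Corollaries 2.5 and 2.8

We have $\mathcal N(2\epsilon,\mathcal G-\mathcal F)\le\mathcal N(\epsilon,\mathcal G)\,\mathcal N(\epsilon,\mathcal F)$. Lemma 2.1(ii) therefore gives
$$\mathfrak d(\mathcal F,B)\le16\,\mathfrak E_{\mathcal F},\qquad t\,\mathfrak d(\mathcal G-\mathcal F,tB)\le8t(\mathfrak E_{\mathcal F}+\mathfrak E_{\mathcal G})+32 .$$
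In a realizable problem $g_t\in\mathcal G$, so $\hat A_t=0$. Thus (4) gives (2).

For (6), note that entropies only increase at the smaller radius $\epsilon_N$, and that at this radius $\mathfrak E_{\mathcal F\times\mathcal G}\le\mathfrak E_{\mathcal F}+\mathfrak E_{\mathcal G}$. If $\lambda<1$ or $t>15/16$, then $1+\lambda\le2(1+\lambda t)$, and (6) follows from (1).

Otherwise, take $g_0=g_t$ in (11), so that $a=0$, $\kappa=1/2$ and $\Delta=N\hat\Delta$. Lemma A.2 for $\mathcal F$ and $\mathcal G-\mathcal F$, combined with Lemma 2.1(ii), converts (11) to population norms:
$$\mathbb E\big[n(1+\lambda)\|u\|^2+m\|w\|^2\big]\le C\big\{N(\mathbb E\hat\Delta)_++B^2(1+\lambda)\mathfrak E_{\mathcal F}+B^2(1+\lambda t)\mathfrak E_{\mathcal G}\big\}.$$
Corollary 2.3 of Shi et al. (2026), with the excess population loss written out, states that
$$N\gamma(\rho_\star)\,\mathbb E\|u\|^2\le\mathbb E\big[n\|u\|^2+m\|w\|^2+n\lambda\|u+w\|^2\big].$$
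Since $n\lambda\le16m$, the two displays give (6).

For Corollary 2.8, $f_0\in\mathcal G$ gives $\hat A_t\le2Bt$. The approximation term in (4) is then at most $4B^2\lambda t/(1+\lambda)$, and it vanishes if $\eta\in\mathcal G$. Substitute the condition on $\lambda$ into (4). ∎

### A.5 Proof of Theorem 2.9

The upper bound follows from (4), Lemma 2.1(i), $\dim(\mathcal G-\mathcal F)\le2D$ and $\mathcal E\le4$. For the lower bound it suffices to give one example for each of the three terms.

**Step 1. The term $d/n$.** Let $d'=\min\{d,n\}$. Take $X$ uniform on $d'$ points and $W$ constant. Let $\mathcal F=\mathcal G$ consist of all functions into $[-1,1]$. Let $Y\in\{\pm1\}$ have conditional mean $\pm\frac14\sqrt{d'/n}$, with one unknown sign at each point.

The law of the unlabeled data does not depend on these signs. Changing one sign changes the law of the full data by at most $1/6$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator has risk at least $cd'/n$ for some choice of signs. This also covers the term $tD/n$ when $\min\{n,tD\}<2000$.

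**Step 2. The term $tD/n$.** Suppose $\min\{n,tD\}\ge2000$. Set
$$\pi=\frac{1+\lambda}{4M},\qquad k=\min\{D-1,\lfloor10^{-3}/\pi\rfloor\},\qquad b_0^2=\frac{\lambda}{1+\lambda}k\pi .$$
Then $t/4\le n\pi\le1/4$, $m\pi\le(1+\lambda)/4$ and $k\pi\ge\frac12\min\{D\pi,10^{-3}\}$. In particular, $nk\pi\ge1$. Since $D\le N$ implies $tD/n\le2\lambda$, we also have
$$b_0^2\ge\frac12\min\Big\{\frac{tD}{4n},\frac{10^{-3}\lambda}{1+\lambda}\Big\}\ge c\min\Big\{1,\frac{tD}n\Big\}.$$

Let $W\in\{0,\dots,k\}$, with mass $\pi$ at each $l\ge1$, and let $X=\mathbf 1\{W=0\}$. Let $Y=0$ when $W=0$, and let $Y$ be an independent random sign otherwise. Then $\mu=\eta=0$. Take
$$\mathcal F=\{bX:0\le b\le b_0\},\qquad\mathcal G=\Big\{sb_0X+\sum_{l=1}^k\theta_l\mathbf 1\{W=l\}:\ |\theta_l|\le s\le1\Big\}.$$
These classes are convex and nested, contain zero, and have dimensions $1$ and $k+1\le D$. The rich-view model can fit the noise only by increasing $s$, which also moves the deployment model.

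Let $n_l$ and $m_l$ count the labeled and unlabeled points with $W=l$. Labeled-only least squares returns $b=0$ unless $n_0=0$, an event of probability at most $10^{-3n}$. Up to a constant, $J$ equals
$$n_0b^2+m_0(sb_0-b)^2+\lambda n_0s^2b_0^2+\sum_{l\ge1}\Big[m_l\theta_l^2+\lambda\sum_{i\le n:\,W_i=l}(Y_i-\theta_l)^2\Big].$$
For $m_0\ge1$, minimizing over $b$ gives $b=\frac{m_0}{n_0+m_0}sb_0$. The first three terms become $\Gamma b_0^2s^2$, with $\Gamma\le n(1+\lambda)$. After minimizing over $\theta_l$, each bracket is nonincreasing in $s$.

Call $l\ge1$ good if $n_l=1$ and $m_l\le\lambda$, and let $Q$ count the good values. For good $l$ and $s\le1/4$, the minimized bracket is $m_ls^2+\lambda(1-s)^2$. Its derivative is at most $-\lambda$. The minimized objective therefore has right derivative at most $2\lambda nk\pi s-\lambda Q$ on $[0,1/4)$. Every minimizer thus has
$$\hat s\ge\min\Big\{\frac14,\frac Q{2nk\pi}\Big\}.$$

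We have $\mathbb P(n_l=1)\ge\frac34n\pi$. Since $m_l>\lambda$ implies $m_l\ge(1+\lambda)/2$, Markov's inequality gives $\mathbb P(m_l\le\lambda)\ge1/2$. By independence, $\mathbb EQ\ge\frac38nk\pi$. Also $Q\le n-n_0$, so $\mathbb EQ^2\le2(nk\pi)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(Q\ge\tfrac3{16}nk\pi\big)\ge9/512 .$$
Finally, $\mathbb P(m_0<m/2)\le2k\pi\le0.002$. With probability at least $0.015$, we therefore have $\hat s\ge3/32$ and $\hat b\ge b_0/32$. Since $\mathbb P(X=1)\ge0.999$, the risk is at least $cb_0^2$.

**Step 3. The approximation term.** We may assume $A>0$, and by Step 1 also $m\ge2$. Let $X$ be a fair bit, $W$ constant and $Y=0$. Put $b_0^2=\min\{1,MA^2/(n(1+\lambda))\}$ and
$$\mathcal F=\{bX:0\le b\le b_0\},\qquad\mathcal G=\{sb_0X+(1-s)A(1-X):0\le s\le1\}.$$
Then $g_t=0$ and $\operatorname{dist}(g_t,\mathcal G)\le A$.

Let $n_0$ and $m_0$ count the points with $X=1$, and let $M_1=(m-m_0)+\lambda(n-n_0)\le M$. Minimizing over $b$ as before leaves
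$$\Gamma b_0^2s^2+M_1A^2(1-s)^2,\qquad\text{where }\Gamma b_0^2\le MA^2 .$$
Thus $\hat s\ge M_1/(2M)$ and $\hat b\ge b_0m_0M_1/(4mM)$. Since
$$\mathbb E[m_0M_1]=\frac{m(m-1)+\lambda mn}4\ge\frac{mM}8,$$
we get $\mathbb E\hat b\ge b_0/32$. The risk is $\mathbb E\hat b^2/2\ge cb_0^2$. ∎

### A.6 Proof of Theorem 3.1

Use the notation of Section A.3 with $f_0=\mu$, $g_0=g_t$ and $e=0$. Put $\sigma_t^2=\sigma^2+(1-t)^2\tau^2$.

**Step 1. The design event.** We use the matrix deviation inequality of Liaw et al. (2017). For $k$ independent points and a bounded symmetric set $\mathcal T\subset\mathcal V$, with probability at least $1-2e^{-x^2}$,
$$\sup_{h\in\mathcal T}\big|\|h\|_k-\|h\|\big|\le\frac{CK^2}{\sqrt k}\Big(\operatorname{width}(\mathcal T)+x\sup_{h\in\mathcal T}\|h\|\Big),$$
where width denotes Gaussian width.

Apply it to the unlabeled sample and the unit ball of $\mathcal V$. Apply it also to the labeled sample and the set
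$$\{h+h':h\in\mathcal U,\ h'\in\mathcal V,\ \|h\|\le1,\ \|h'\|\le\sqrt t\},$$
whose width is at most $\sqrt d+\sqrt{tD}$. Taking $x^2=n/C_K$ gives an event $\Omega$ of the stated probability. On $\Omega$, for all $h\in\mathcal U$ and $h'\in\mathcal V$,
$$\|h+h'\|_n\ge\|h+h'\|-\tfrac14\max\{\|h\|,\|h'\|/\sqrt t\},\qquad\tfrac34\|h'\|\le\|h'\|_m\le\tfrac54\|h'\|.\tag{16}$$

**Step 2. The noise.** Define the linear functionals
$$S_1(h)=nP_n(\xi+\lambda\zeta)h,\qquad S_2(h)=n\lambda P_n\zeta h-tmP_m\psi h,\qquad S_3(h)=nP_n\xi h+tmP_m\psi h,$$
with $S_1,S_3$ on $\mathcal U$ and $S_2$ on $\mathcal V$. All three are centered. For $S_1$ and $S_3$ this holds because $\xi,\zeta,\psi$ have conditional mean zero given $X$. For $S_2$ it follows from $n\lambda(1-t)=tm$.

Since $\psi\in\mathcal V$, we have $P\psi^2h^2\le C_K\tau^2\|h\|^2$ on $\mathcal V$. Summing variances over an orthonormal basis bounds the dual norms:
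$$\mathbb E|S_1|^2\le C_Kdn(1+\lambda)^2(\sigma^2+\tau^2),\qquad\mathbb E|S_2|^2\le C_KDn\lambda^2\sigma_t^2,\qquad\mathbb E|S_3|^2\le C_Kd(n\sigma^2+N\tau^2).\tag{17}$$
The middle bound uses $mt^2\le n\lambda^2(1-t)^2$.

**Step 3. The case $t\le15/16$.** The inequality $J(\hat f,\hat g)\le J(\mu,g_t)$ reads
$$n\|u\|_n^2+n\lambda\|v\|_n^2+m\|w\|_m^2\le2S_1(u)+2S_2(w).$$
On $\Omega$, (16) gives $\|u\|_n\ge\frac34\|u\|$ and $\|v\|_n\ge\frac34\|u\|-\frac54\|w\|/\sqrt t$. Since $n\lambda/t\le16m$, the left side is at least $c\{n(1+\lambda)\|u\|^2+m\|w\|^2\}$. Hence
$$\|u\|^2\le C\left(\frac{|S_1|^2}{n^2(1+\lambda)^2}+\frac{|S_2|^2}{mn(1+\lambda)}\right).$$
Apply (17), with $\sigma^2+\tau^2\le256\sigma_t^2$ and $\lambda/m\le16t/n$.

**Step 4. The case $t>15/16$.** The first-order conditions for the two blocks give
$$N\|u\|_N^2\le S_3(u)+mP_muv,\qquad n\lambda\|v\|_n^2+m\|v\|_m^2\le S_2(v)+mP_muv .$$
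On $\Omega$, the left sides are at least $N\|u\|^2/2$ and $M\|v\|^2/2$, and $|P_muv|\le\frac{25}{16}\|u\|\|v\|$. Therefore
$$\|u\|\le\frac{2|S_3|}N+\frac{25}8\|v\|,\qquad\|v\|\le\frac{2|S_2|}M+\frac{25}8(1-t)\|u\| .$$
Since $(25/8)^2/16<1$, we obtain $\|u\|\le C(|S_3|/N+|S_2|/M)$. Now (17) and $n\lambda^2/M^2=t^2/n$ complete the proof. ∎
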